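\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rb}{\bar R}
\DeclareMathOperator{\diver}{div}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Asymptotic crystallization of ground states\\ in a stationary mean field game system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the ground states, that is, the equilibria minimizing the potential, of a stationary mean field game with quadratic Hamiltonian and discount rate $\lambda$ on the two-dimensional torus. The coupling is $-\kappa m^p$ with $0<p<1/2$, and we work in the limit $\lambda\ll\kappa\ll\lambda^{2-2p}$, near any point where the initial density is positive. We prove that the population forms point-like cities whose positions and sizes solve an explicit location problem. For $p\le 2/5$ we prove crystallization: around all but a vanishing fraction of points, the rescaled ground state approaches an explicit honeycomb pattern, with equal cities on a triangular lattice. For $p$ close to $1/2$ this fails, and the cities form a hierarchy of sizes whose number of levels tends to infinity as $p\to1/2$.
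\end{abstract}

\section{Introduction}

Mean field games (MFG) model Nash equilibria among a continuum of identical players. The theory goes back to Lasry--Lions \cite{LL} and Huang--Malham\'e--Caines \cite{HMC}. If the players avoid crowds, the equilibrium is typically unique. If they are attracted to each other, there may be many equilibria, and one would like to know what they look like.

Berry, Ley and Silva \cite{BLS} studied the stationary discounted system of Bensoussan--Frehse--Yam \cite[Chapter 7]{BFY} without any monotonicity assumption. They considered solutions that are stable in the sense of Briani--Cardaliaguet \cite{BrC}, meaning that the linearized system has only the trivial solution. They proved that these solutions persist under perturbations and can be approximated by finite elements and by Newton's method. Their theory is local around a given solution, and their two stability criteria, a monotone coupling or a large discount rate, concern regimes of uniqueness. Mildly non-monotone couplings are known to behave like monotone ones \cite{CP}. For aggregating ergodic systems there are existence results \cite{Ci,KTZ}, and Cesaroni--Cirant \cite{CC} proved that ground states concentrate at a single point as the viscosity vanishes. Nonconstant equilibria have also been obtained by bifurcation \cite{CV,Ka}, and have been proposed as models of biological patterns \cite{KK}. To our knowledge, no result identifies a two-dimensional lattice selected by an MFG system among all possible configurations.

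\medskip
We prove such a result for the system of \cite{BLS} with the standard aggregating coupling,
\begin{equation}\label{eq:mfg}
\begin{cases}
-\Delta u+\frac12|Du|^2+\lambda u=-\kappa m^p & \text{in }\TT^2,\\
-\Delta m-\diver(mDu)+\lambda m=\lambda m_0 & \text{in }\TT^2,
\end{cases}
\end{equation}
where $\lambda,\kappa>0$, $0<p<1/2$, and $m_0$ is a H\"older continuous probability density. This is a potential game, and we study its \emph{ground states}, the solutions that minimize the potential. We do so in the regime
\begin{equation}\label{eq:regime}
\kappa/\lambda\to\infty,\qquad \kappa/\lambda^{2-2p}\to0 .
\end{equation}
The first condition makes the attraction strong enough for the density to form narrow spikes. The second makes the players too impatient to cross the torus, so that there are many spikes.

\medskip
Our first result, Theorem \ref{thm:limit}, identifies the limit problem. Fix a point $x_0$ with $m_0(x_0)>0$, and magnify the ground states near $x_0$ at the scale
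\[
h=\big(\kappa\, m_0(x_0)^p\,\lambda^{2p-2}\big)^{1/(2-4p)}\longrightarrow0 .
\]
Every limit of $-u/(\lambda h^2)$ has the form
\[
W(y)=\sup_i\tfrac12\big(R_i-|y-z_i|\big)_+^2 .
\]
We call the points $z_i$ \emph{cities}. The limit density has an atom of mass proportional to $R_i^{2/p-2}$ at $z_i$. The number, positions and radii $R_i$ of the cities minimize, under compactly supported changes, the energy
\begin{equation}\label{eq:limit_energy}
c_p\sum_iR_i^{2/p}-\int_{\RR^2} W\,dy,
\end{equation}
where $c_p$ is the sharp constant in an eigenvalue inequality of Keller \cite{Ke}.

We give two applications, in the same regime and near the same points $x_0$. The first one, Theorem \ref{thm:hex}, is our main result. \emph{If $0<p\le2/5$, then, around all but a vanishing fraction of points, the rescaled ground state approaches a honeycomb pattern.} The cities are equal, they lie on a triangular lattice, and each of them attracts the players of a regular hexagon. The spacing, the value function and the density are explicit in terms of $c_p$. No symmetry is imposed on the solutions.

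The second application, Theorem \ref{thm:hier}, shows that some restriction on $p$ is necessary. \emph{Given $N$, if $p$ is close enough to $1/2$, then every limit contains $N$ cities, each at least $N$ times less populous than the next larger one.}

Hexagonal market areas and hierarchies of cities are the two main predictions of the central place theory of Christaller \cite{Ch} and L\"osch \cite{Lo}. Rigorous treatments usually take the cities as given and optimize their locations \cite{BS}, or study bifurcations on a prescribed hexagonal grid \cite{IM}. In \eqref{eq:mfg} the cities and their arrangement both result from the choices of the players.

\medskip
The closest crystallization results are those of Bourne--Peletier--Theil \cite{BPT} and Bourne--Cristoferi \cite{BoC}, which extend Fejes T\'oth's theorem on sums of moments \cite{FT,Gr} to particles of variable mass. Their proofs require a quadratic transport cost, for which the cells are convex polygons. In \eqref{eq:limit_energy}, unequal cities are separated by arcs of hyperbolas. The energy is not a sum of pair interactions either, so the recently announced universal optimality of the triangular lattice \cite{OA} does not apply. We slice $W$ into its superlevel sets, which are unions of discs, and use a different polygonal tessellation at each level. At a given level we combine a form of Fejes T\'oth's moment lemma with Euler's formula, as in \cite{FT,Gr,BPT}. We also borrow exponential weights from Agmon \cite{Ag} and averaging over blow-up centres from Sandier--Serfaty \cite{SS}.

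\medskip
Section \ref{sec:mfg} defines ground states and proves uniform estimates. Section \ref{sec:reform} reformulates the minimization and introduces the limit problem, and Section \ref{sec:limit} passes to the limit. The two applications are in Section \ref{sec:appl}. An inequality in one variable is proved in Appendix \ref{app}.

\paragraph{Notations}
We set $q=2/p>4$ and $\gamma=1+1/p$. Functions on $\TT_L=\RR^2/L\ZZ^2$ are identified with periodic functions on $\RR^2$, and $\TT^2=\TT_1$. We write $L^\infty_+$ for the nonnegative bounded functions and $B(z,r)$ for the open disc, which is empty if $r\le0$. The space $C(\RR^2)$ carries locally uniform convergence. The space $\mathcal M(\RR^2)$ of nonnegative Radon measures carries convergence against $C_c(\RR^2)$.

\section{The mean field game system}\label{sec:mfg}

In \eqref{eq:mfg}, players enter the game at rate $\lambda$ with law $m_0$ and leave it after an independent exponential time of parameter $\lambda$. In between they follow $dX_t=b(X_t)dt+\sqrt2\,dB_t$ and pay the running cost $\frac12|b|^2-\kappa m^p$, where $m$ is the stationary density of the population. The optimal feedback is $b=-Du$. Throughout the paper we assume
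\begin{equation}\tag{H}\label{H}
0<p<\tfrac12,\quad m_0\in C^{0,\alpha}(\TT^2)\text{ is a probability density for some }\alpha\in(0,1),\quad m_0(x_0)>0,
\end{equation}
where $x_0\in\TT^2$ is fixed. We put $S=\|m_0\|_\infty/m_0(x_0)$.

\subsection{Ground states}

Let $b\in L^\infty(\TT^2;\RR^2)$. By \cite[Lemma 2.2]{BLS}, the equation $-\Delta m+\diver(mb)+\lambda m=\lambda m_0$ has a unique weak solution $m^b$, which is positive and belongs to $W^{1,r}$ for all $r<\infty$.

\begin{defi}[Ground states]
A classical solution $(u,m)$ to \eqref{eq:mfg} is a ground state if $b=-Du$ minimizes, over $L^\infty(\TT^2;\RR^2)$, the potential
\[
\int_{\TT^2}\frac12|b|^2m^b-\frac{\kappa}{1+p}(m^b)^{1+p}\,dx .
\]
\end{defi}

With $h$ as in the introduction, set
\[
\eps=\frac1{\lambda h^2}=\Big(\frac{\lambda}{\kappa\, m_0(x_0)^p}\Big)^{1/(1-2p)},\qquad L=\frac1h .
\]
Then \eqref{eq:regime} says exactly that $\eps\to0$ and $L\to\infty$. The \emph{zoom} of $(u,m)$ at $x\in\TT^2$ is the pair
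\begin{equation}\label{eq:zoom}
w^x(y)=-\frac{u(x+hy)}{\lambda h^2},\qquad \rho^x(y)=\frac{m(x+hy)}{m_0(x_0)} .
\end{equation}
Let $\sigma(y)=m_0(x+hy)/m_0(x_0)\in[0,S]$. For $(w,\rho)=(w^x,\rho^x)$, system \eqref{eq:mfg} becomes
\begin{equation}\label{eq:scaled}
w-\eps\Delta w-\tfrac12|Dw|^2=V,\qquad \rho-\eps\Delta\rho+\diver(\rho Dw)=\sigma,\qquad V=(\eps^2\rho)^p\quad\text{in }\TT_L .
\end{equation}
Let $\rho^b$ solve the second equation with a bounded drift $b$ in place of $Dw$, so that
\begin{equation}\label{eq:weak}
\int(\varphi-\eps\Delta\varphi-b\cdot D\varphi)\rho^b\,dy=\int\varphi\,\sigma\,dy .
\end{equation}
This holds on $\TT_L$ for $\varphi\in H^2(\TT_L)$. By periodization it also holds on $\RR^2$ for $\varphi\in C^2$ decaying exponentially together with its derivatives. In these variables the potential is a positive multiple of
\[
J(b)=\int_{\TT_L}\frac12|b|^2\rho^b-\frac{\eps^{2p}}{1+p}(\rho^b)^{1+p}\,dy .
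\]

\subsection{Well-posedness and uniform estimates}

\begin{lem}\label{lem:hj}
Let $V\in L^\infty(\TT_L)$ with $0\le V\le A$. The first equation in \eqref{eq:scaled} has a unique solution $w_V\in\bigcap_{r<\infty}W^{2,r}(\TT_L)$. It satisfies $0\le w_V\le A$ and $|Dw_V|\le C_0\sqrt A$, where $C_0$ is an absolute constant.
\end{lem}

\begin{proof}
For smooth $V$ existence is classical, and the maximum principle gives $0\le w\le A$. The function $\phi=e^{w/2\eps}$ solves $2\eps^2\Delta\phi=(w-V)\phi$, with $|w-V|\le A$. We apply Harnack's inequality and the interior gradient estimate \cite[Theorems 8.20 and 3.9]{GT} on discs of radius $\eps/\sqrt A$. They give $|D\phi|\le C\sqrt A\,\phi/\eps$, which is the gradient bound. Bounded $V$ are handled by mollification and $W^{2,r}$ estimates. Uniqueness follows from the maximum principle for the linear equation solved by the difference of two solutions.
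\end{proof}

We will use twice the weight $\chi_r(y)=\exp(-\sqrt{1+|y|^2/r^2})$. Since $|D\chi_r|\le\chi_r/r$ and $|\Delta\chi_r|\le2\chi_r/r^2$,
\begin{equation}\label{eq:barrier}
\chi_r-\eps\Delta\chi_r-b\cdot D\chi_r\ge\tfrac12\chi_r\qquad\text{if } r\ge4\|b\|_\infty\text{ and }r^2\ge8\eps .
\end{equation}

\begin{prop}\label{prop:apriori}
Let $\eps\le\eps_0$ and $V\in L^\infty_+(\TT_L)$. Set $\rho=\rho^{Dw_V}$ and assume that $V\le(\eps^2\rho)^p$. There is $C_1=C_1(p,S,\eps_0)$ such that
\[
\eps^2\rho\le C_1\qquad\text{and}\qquad \int_{B(y,1)}\rho\le C_1\quad\text{for all }y\in\RR^2 .
\]
\end{prop}

\begin{proof}
Let $A=\max\{1,(\eps^2\max\rho)^p\}$, so that $|Dw_V|\le C_0\sqrt A$. Choose $r=C\sqrt A$, with $C$ so large that \eqref{eq:barrier} holds for $b=Dw_V$ and $r\ge\max\{1,\eps_0\}$. Taking $\varphi=\chi_r(\cdot-y)$ in \eqref{eq:weak}, we get
\begin{equation}\label{eq:mass}
\int_{B(y,r)}\rho\le CA\qquad\text{for all }y .
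\end{equation}
Now let $y$ be a maximum point of $\rho$, let $\ell=\eps/\sqrt A\le r$, and let $\hat\rho=\rho(y+\ell\,\cdot)$. Then $-\Delta\hat\rho+\diver(\hat\rho\,\hat b)\le\eps_0S$ with $|\hat b|\le C_0$. The local bound for subsolutions \cite[Theorem 8.17]{GT} gives
\[
\hat\rho(0)\le C\big(\|\hat\rho\|_{L^2(B(0,1))}+1\big)\le C\big(\hat\rho(0)^{1/2}\|\hat\rho\|_{L^1(B(0,1))}^{1/2}+1\big).
\]
With \eqref{eq:mass} this yields $\max\rho\le C(\ell^{-2}A+1)$, and so $\eps^2\max\rho\le CA^2$. Hence $A^{1/p}\le CA^2$. As $1/p>2$, we conclude that $A\le C$.
\end{proof}

\section{Reformulation of the MFG system}\label{sec:reform}

We now take the reward $V$ as the unknown, and set
\[
\cI(V)=\int_{\TT_L}\frac{V^\gamma}{\gamma\eps^2}-\sigma w_V\,dy,\qquad V\in L^\infty_+(\TT_L).
\]

\begin{prop}\label{prop:exist}
Assume \eqref{H}. For all $\lambda,\kappa>0$, system \eqref{eq:mfg} has a ground state. A classical solution is a ground state if and only if $V=(\eps^2\rho)^p$ minimizes $\cI$.
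\end{prop}

\begin{proof}
Taking $\varphi=w_V$ in \eqref{eq:weak}, we obtain for all $b$ and $V$
\begin{equation}\label{eq:duality}
\int_{\TT_L}\frac12|b|^2\rho^b+\frac{V^\gamma}{\gamma\eps^2}-V\rho^b\,dy=\cI(V)+\frac12\int_{\TT_L}|b-Dw_V|^2\rho^b\,dy .
\end{equation}
For fixed $b$, the left-hand side is minimal at $V=(\eps^2\rho^b)^p$, where it equals $J(b)$. For fixed $V$, the right-hand side is minimal at $b=Dw_V$, where it equals $\cI(V)$. Thus $\inf J=\inf\cI$, and $J(Dw)=\cI(V)$ for every solution to \eqref{eq:scaled}. This proves the second claim.

Let $A>C_1^p$, with $C_1=C_1(p,S,\eps)$. On the weak-$*$ compact set $\{0\le V\le A\}$, the functions $w_V$ are bounded in $W^{2,r}$. By uniqueness, $V\mapsto w_V$ is therefore weak-$*$ continuous with values in $C^1$. Hence $\cI$ has a minimizer $V$ on this set. Let $b=Dw_V$ and $\rho=\rho^b$. Then $V$ also minimizes the left-hand side of \eqref{eq:duality} on this set, so $V=\min\{A,(\eps^2\rho)^p\}$. Proposition \ref{prop:apriori} gives $V=(\eps^2\rho)^p\le C_1^p$. In particular the minimum does not depend on $A$, and it equals $\inf\cI$. Finally, $\rho$ is positive and H\"older continuous, so Schauder estimates give $w_V\in C^{2,\alpha}$ and then $\rho\in C^{2,\alpha}$.
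\end{proof}

The first term of $\cI$ will concentrate on points. To compute the cost of one point, let
\[
E_\eps(V;\Omega)=\sup\Big\{\int V\eta^2-2\eps^2|D\eta|^2\,dy:\ \eta\in H^1_0(\Omega),\ \|\eta\|_{L^2}=1\Big\}
\]
and, following Keller \cite{Ke},
\begin{equation}\label{eq:cp}
c_p=\inf\Big\{\frac1\gamma\int_{\RR^2}U^\gamma\,dy:\ U\in L^\infty_+(\RR^2)\text{ has compact support},\ E_1(U;\RR^2)\ge\frac12\Big\}.
\end{equation}
The H\"older and Gagliardo--Nirenberg inequalities give $\int U\eta^2\le C\|U\|_{L^\gamma}\|D\eta\|_{L^2}^{2/\gamma}$ when $\|\eta\|_{L^2}=1$. Hence $c_p>0$. For $V(y)=R^2U(Ry/\eps)$ we have
\begin{equation}\label{eq:wellscale}
E_\eps(V;\Omega)=R^2E_1\big(U;\tfrac R\eps\Omega\big),\qquad \int\frac{V^\gamma}{\gamma\eps^2}\,dy=\frac{R^q}\gamma\int U^\gamma\,dy .
\end{equation}
Therefore, for every bounded open set $\Omega$, every $V\in L^\infty_+$ and every $R\ge0$,
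\begin{equation}\label{eq:keller}
E_\eps(V;\Omega)\ge\frac{R^2}2\quad\Longrightarrow\quad\int_\Omega\frac{V^\gamma}{\gamma\eps^2}\,dy\ge c_pR^q .
\end{equation}

\begin{defi}[Configurations]
A configuration is a bounded function $R\colon\RR^2\to[0,\infty)$ such that $\sum_{z\in\Omega}R(z)^q<\infty$ for every bounded $\Omega$. Its cities are the points $z$ with $R(z)>0$, and $R(z)$ is the radius of $z$. We set
\[
W_R(y)=\sup_z\tfrac12\big(R(z)-|y-z|\big)_+^2 .
\]
Given $c>0$, we say that $R$ is $c$-minimizing if every configuration $R'$ that agrees with $R$ outside a bounded set satisfies
\[
c\sum_z\big(R'(z)^q-R(z)^q\big)\ge\int_{\RR^2}(W_{R'}-W_R)\,dy .
\]
\end{defi}

\begin{rem}\label{rem:dilation}
If $R$ is $c$-minimizing, then $R(\ell\,\cdot)/\ell$ is $c\ell^{q-4}$-minimizing. Since $q\ne4$, a dilation can give $c$ any positive value.
\end{rem}

\section{Blow-up limits of ground states}\label{sec:limit}

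\subsection{The Hamilton--Jacobi equation}

The next result does not assume minimality. We will apply it both to ground states and to competitors.

\begin{prop}\label{prop:hjlimit}
Let $\eps_n\to0$ and $V_n\in L^\infty(\TT_{L_n})$ with $0\le V_n\le A$. Assume that $w_n=w_{V_n}\to W$ in $C(\RR^2)$ and that $\mu_n=V_n^\gamma/(\gamma\eps_n^2)\to\mu$ in $\mathcal M(\RR^2)$. Define $R\ge0$ by
\[
\tfrac12R(z)^2=\inf_{r>0}\,\liminf_{n\to\infty}E_{\eps_n}\big(V_n;B(z,r)\big).
\]
Then $R$ is a configuration, $\mu\ge c_p\sum_zR(z)^q\delta_z$, and $W=W_R$.
\end{prop}

\begin{proof}
We have $-C\eps_n^2/r^2\le E_{\eps_n}(V_n;B(z,r))\le A$, so $R$ is well defined and bounded. By \eqref{eq:keller}, $\mu(\{z\})\ge c_pR(z)^q$ for all $z$. This proves the first two claims.

\emph{Step 1: $W\ge W_R$.} Multiplying the equation for $w_n$ by $\eta^2$, where $\eta\in H^1$ has compact support, we get
\begin{equation}\label{eq:agmon}
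\int V_n\eta^2-2\eps_n^2|D\eta|^2\,dy=\int w_n\eta^2-\tfrac12\big|2\eps_nD\eta-\eta Dw_n\big|^2\,dy .
\end{equation}
Hence $E_{\eps_n}(V_n;B)\le\sup_Bw_n$ for every disc $B$, and so $v:=\sqrt{2W}\ge R$. Moreover $\frac12|Dw_n|^2\le w_n-\eps_n\Delta w_n$. By weak lower semicontinuity, $\frac12|DW|^2\le W$ almost everywhere. Thus $v$ is $1$-Lipschitz, and $W\ge W_R$.

\emph{Step 2: if $\psi\in C^1$ and $W-\psi$ has a local maximum at $z$, then}
\begin{equation}\label{eq:subsol}
W(z)-\tfrac12|D\psi(z)|^2\le\tfrac12R(z)^2 .
\end{equation}
Adding $|\cdot-z|^2$ to $\psi$, we may assume that the maximum is strict on $\bar B(z,r)$ for all small $r$. The probability measures on $B(z,r)$ proportional to $e^{(w_n-\psi)/\eps_n}$ then converge to $\delta_z$. Let $\chi\in C_c^\infty(B(z,r))$ with $\chi(z)=1$, and let $\eta_n=\chi e^{(w_n-\psi)/2\eps_n}$. Then
\[
2\eps_nD\eta_n-\eta_nDw_n=(2\eps_nD\chi-\chi D\psi)\,e^{(w_n-\psi)/2\eps_n}.
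\]
So the right-hand side of \eqref{eq:agmon} for $\eta_n$, divided by $\int\eta_n^2$, tends to $W(z)-\frac12|D\psi(z)|^2$. This gives \eqref{eq:subsol}.

\emph{Step 3: $W\le W_R$.} Fix $y$ with $v(y)>0$. Let $\tau\in(0,\frac12)$ and $r_1=2\sup v+2$. The set
\[
F=\{0\}\cup\big\{|z-y|:\ |z-y|\le r_1,\ R(z)^2\ge\tau v(y)^2\big\}
\]
is finite. We can therefore choose $g\in C^1([0,r_1])$ such that
\[
g(0)=0,\qquad 0\le g'\le1-\tau,\qquad g'=0\text{ near }F,\qquad g(r)\ge(1-\tau)r-\tau .
\]
Since $g(r_1)>\sup v$, the function $v-g(|\cdot-y|)$ attains its maximum over $\bar B(y,r_1)$ at an interior point $z$. With $r=|z-y|$ we have $v(z)\ge v(y)+g(r)$. Apply \eqref{eq:subsol} to $\psi=\frac12\big(v(z)+g(|\cdot-y|)-g(r)\big)^2$. We obtain
\[
R(z)^2\ge v(z)^2\big(1-g'(r)^2\big)\ge\tau v(y)^2 .
\]
Thus $r\in F$ and $g'(r)=0$. The first inequality now gives
\[
R(z)\ge v(z)\ge v(y)+|z-y|-\tau(1+r_1).
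\]
Letting $\tau\to0$, we conclude that $W_R(y)\ge W(y)$.
\end{proof}

\subsection{The limit problem}

In the rest of the paper, $(\lambda_n,\kappa_n)$ satisfies \eqref{eq:regime} and $(u_n,m_n)$ are corresponding ground states. Given points $x_n\to x_0$, let $(w_n,\rho_n)$ be the zoom of $(u_n,m_n)$ at $x_n$, and set
\[
V_n=(\eps_n^2\rho_n)^p,\qquad \mu_n=\frac{V_n^\gamma}{\gamma\eps_n^2}=\frac{V_n\rho_n}\gamma .
\]
The sources $\sigma_n$ tend to $1$ locally uniformly. We may assume that $\eps_n\le\frac12$ and $L_n\ge1$. By Proposition \ref{prop:apriori} and Lemma \ref{lem:hj}, there is $C=C(p,S)$ such that
\begin{equation}\label{eq:bounds}
V_n+w_n+|Dw_n|+\eps_n^2\rho_n\le C,\qquad \sup_y\int_{B(y,1)}(\rho_n+\mu_n)\le C .
\end{equation}
So $(w_n,\rho_n,\mu_n)$ is relatively compact in $C(\RR^2)\times\mathcal M(\RR^2)^2$. We call \emph{blow-up limit} any subsequential limit $(W,\rho,\mu)$, for any choice of $x_n\to x_0$.

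\begin{lem}\label{lem:local}
Let $\zeta\in C_c^\infty(\RR^2)$ and $\chi=\zeta^2$, and let $\psi$ be smooth near the support of $\zeta$. As $n\to\infty$,
\begin{multline}\label{eq:local}
\int\chi\Big(\tfrac12|Dw_n-D\psi|^2+\psi-\tfrac12|D\psi|^2-V_n\Big)\rho_n\,dy\\
=-\int(w_n-\psi)\big(\chi\sigma_n+\rho_nDw_n\cdot D\chi\big)\,dy+o(1),
\end{multline}
and
\begin{equation}\label{eq:fisher}
2\eps_n^2\int\big|D(\zeta\sqrt{\rho_n})\big|^2\,dy\le\frac12\int\chi|Dw_n|^2\rho_n\,dy+o(1).
\end{equation}
\end{lem}

\begin{proof}
We drop the index $n$. The function $v=w-\psi$ satisfies
\[
v-\eps\Delta v-Dw\cdot Dv=V-\tfrac12|Dw-D\psi|^2-\psi+\tfrac12|D\psi|^2+\eps\Delta\psi .
\]
Take $\varphi=\chi v$ in \eqref{eq:weak}. The terms containing $\eps\chi\Delta\psi$, $\eps v\Delta\chi$ and $\eps D\chi\cdot Dv$ are $O(\eps)$ by \eqref{eq:bounds}. This gives \eqref{eq:local}.

Multiplying the equation for $\rho$ by $\eps\chi\log\rho$, we find
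\begin{align*}
\eps^2\int\chi\frac{|D\rho|^2}{\rho}={}&\eps\int\chi Dw\cdot D\rho+\eps\int\chi(\sigma-\rho)\log\rho\\
&+\eps\int\rho\log\rho\,Dw\cdot D\chi+\eps^2\int(\rho\log\rho-\rho)\Delta\chi .
\end{align*}
We have $\sigma\log\rho\le S\rho$ and, by \eqref{eq:bounds}, $|\rho\log\rho|\le1+C\rho|\log\eps|$. So the last three terms are bounded above by $o(1)$. Young's inequality then gives $\eps^2\int\chi|D\rho|^2/\rho\le\int\chi|Dw|^2\rho+o(1)$. Since $\eps\sqrt\rho\,D\zeta\to0$ in $L^2$, \eqref{eq:fisher} follows.
\end{proof}

\begin{thm}[Limit problem]\label{thm:limit}
Assume \eqref{H} and \eqref{eq:regime}, and let $(W,\rho,\mu)$ be a blow-up limit of ground states. There is a $c_p$-minimizing configuration $R\le C(p,S)$ such that
\begin{enumerate}
\item[\rm(i)] $W=W_R$ and $\mu=c_p\sum_zR(z)^q\delta_z$;
\item[\rm(ii)] $\rho(\{z\})=q\,c_pR(z)^{q-2}$ for every city $z$.
\end{enumerate}
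\end{thm}

\begin{proof}
Let $R$ be given by Proposition \ref{prop:hjlimit}. Then $W=W_R$, and $R\le C$ by \eqref{eq:bounds}.

\emph{Step 1: minimality and (i).} Let $\Omega$ be a closed disc with $\mu(\partial\Omega)=0$, and let $R'$ be a configuration equal to $R$ outside $\Omega$. We claim that
\begin{equation}\label{eq:compare}
c_p\sum_{z\in\Omega}R'(z)^q-\mu(\Omega)\ge\int(W_{R'}-W_R)\,dy .
\end{equation}
By monotone approximation we may assume that $R'$ has finitely many cities in $\Omega$. Let $U$ be admissible in \eqref{eq:cp}. For large $n$, define on $Q_n=[-L_n/2,L_n/2)^2$
\[
V_n'(y)=\max\Big\{V_n(y)\mathbf 1_{\Omega^c}(y),\ \max_{z\in\Omega}R'(z)^2\,U\Big(\frac{R'(z)(y-z)}{\eps_n}\Big)\Big\},
\]
and extend $V_n'$ periodically. By \eqref{eq:wellscale} and the minimality of $V_n$ for $\cI$,
\begin{equation}\label{eq:compare_n}
\frac1\gamma\int U^\gamma\,dy\ \sum_{z\in\Omega}R'(z)^q-\mu_n(\Omega)\ge\int_{Q_n}\sigma_n\,d_n\,dy,\qquad d_n:=w_{V_n'}-w_n .
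\end{equation}
Along a subsequence, Proposition \ref{prop:hjlimit} applies to $V_n'$ and yields a configuration $R''$. We have $R''\ge R'$ on $\Omega$ by \eqref{eq:wellscale}. On the open set $\Omega^c$ we have $V_n'\ge V_n$, so $R''\ge R=R'$ there. Hence $\lim d_n\ge W_{R'}-W_R$ pointwise.

The function $d_n$ solves $d_n-\eps_n\Delta d_n-b_n\cdot Dd_n=V_n'-V_n$, where $b_n=\frac12(Dw_{V_n'}+Dw_n)$ is uniformly bounded. The right-hand side is uniformly bounded and is supported in the translates by $L_n\ZZ^2$ of a fixed disc. By \eqref{eq:barrier} and the maximum principle, $|d_n|\le C\sum_{k\in\ZZ^2}\chi_r(\cdot-L_nk)$, with $C$ and $r$ independent of $n$. For $y\in Q_n$ we have $|y-L_nk|\ge|y|$, and so $|d_n(y)|\le Ce^{-|y|/2r}$. We can thus pass to the limit in \eqref{eq:compare_n} by dominated convergence. Optimizing over $U$ gives \eqref{eq:compare}.

The choice $R'=R$ shows that $\mu(\Omega)\le c_p\sum_{z\in\Omega}R(z)^q$. Together with Proposition \ref{prop:hjlimit}, this proves (i). Then \eqref{eq:compare} says that $R$ is $c_p$-minimizing.

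\emph{Step 2: proof of (ii).} Let $z$ be a city, and write $R=R(z)$ and $M=\rho(\{z\})$. Let $\zeta\in C_c^\infty(B(z,2r))$ satisfy $0\le\zeta\le1$, $\zeta=1$ on $B(z,r)$ and $|D\zeta|\le C/r$. Set $\eta_n=\zeta\sqrt{\rho_n}$. In this step $o(1)$ refers to the limit $n\to\infty$ followed by $r\to0$. We have
\[
\int\eta_n^2=M+o(1),\qquad\int V_n\eta_n^2=\gamma c_pR^q+o(1).
\]
Since $V_n\le C$, it follows that $M>0$.

Apply \eqref{eq:local} with the constant function $\psi=W(z)\ge R^2/2$. As $W$ is Lipschitz, the right-hand side is asymptotically at most $Cr^3+C\rho(\bar B(z,2r)\setminus\{z\})$ in absolute value, so it is $o(1)$. With \eqref{eq:fisher} we get
\[
\int V_n\eta_n^2-2\eps_n^2|D\eta_n|^2\,dy\ge\tfrac12R^2M+o(1).
\]
Consequently $E_{\eps_n}(tV_n;B(z,2r))\ge\frac12R^2+(t-1)\gamma c_pR^q/M+o(1)$ for all $t>0$. For $t$ near $1$, \eqref{eq:keller} then gives
\[
t^\gamma R^q\ge\Big(R^2+2(t-1)\frac{\gamma c_pR^q}M\Big)^{q/2}.
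\]
The two sides agree at $t=1$, and hence so do their derivatives. This gives $M=qc_pR^{q-2}$.
\end{proof}

\section{Applications}\label{sec:appl}

It remains to understand minimizing configurations, which is a problem of plane geometry.

\subsection{An inequality for unions of discs}

For $0<\nu<1$ and $k\ge3$, set $g(\theta)=\arctan(\nu\tan\theta)$ and $\omega_k=k\,g(\pi/k)$. On $(0,\pi/2)$ we have
\begin{equation}\label{eq:gprime}
g'(\theta)=\nu+\frac{\nu(1-\nu^2)}{\cot^2\theta+\nu^2},
\end{equation}
so $g$ is convex there. The next lemma is a dual form of Fejes T\'oth's moment lemma \cite{FT}.

\begin{lem}\label{lem:polygon}
If $P$ is a convex polygon with $k$ sides and $B$ is a disc of radius $r$, then
\[
|B\cap P|\le\nu|P|+r^2(\pi-\omega_k).
\]
\end{lem}

\begin{proof}
Moving the centre of $B$ to its projection on $P$ does not decrease $|B\cap P|$. By continuity we may then assume that the centre is interior to $P$. Consider a side whose line is at distance $t$ from the centre. It is seen under polar angles in an interval $[\theta_1,\theta_2]\subset(-\pi/2,\pi/2)$, measured from its normal. The contribution of this sector to $\pi r^2-|B\cap P|+\nu|P|$ is
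\[
\frac12\int_{\theta_1}^{\theta_2}(r^2-t^2\sec^2\theta)_++\nu t^2\sec^2\theta\,d\theta .
\]
This is at least $\frac12r^2|I|$ for any subinterval $I$ with $\int_I\sec^2\le\nu\int_{\theta_1}^{\theta_2}\sec^2$.

If $\theta_1\le0\le\theta_2$, we take $I=[g(\theta_1),g(\theta_2)]$. Otherwise we may assume $\theta_1>0$, and we take $I=[\theta_1,\theta_1+g(\theta_2-\theta_1)]$. This is allowed because
\[
\tan(\theta_1+\theta)-\tan\theta_1=\frac{\sec^2\theta_1\,\tan\theta}{1-\tan\theta_1\tan\theta}
\]
is multiplied by at most $\nu$ when $\tan\theta$ is multiplied by $\nu$. In both cases, convexity gives $|I|\ge2g\big((\theta_2-\theta_1)/2\big)$. The $k$ half-angles add up to $\pi$, so by Jensen's inequality the contributions add up to at least $r^2\omega_k$.
\end{proof}

Let $H_1$ be the regular hexagon of inradius $1$ centred at the origin. Its circumradius is $\beta=2/\sqrt3$. For $1<s<\beta$ set
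\[
\nu(s)=\sqrt{3(s^2-1)},\qquad\omega(s)=6\arccos(1/s),\qquad e(s)=\omega(s)-\pi\nu(s),
\]
and let $\omega(s)=0$ for $s\le1$. When $\nu=\nu(s)$ we have $\omega_6=\omega(s)$, and Lemma \ref{lem:polygon} is an equality for $H_1$:
\begin{equation}\label{eq:hexeq}
|B(0,s)\cap H_1|=\nu(s)|H_1|+s^2(\pi-\omega(s)).
\end{equation}

\begin{lem}\label{lem:union}
Let $1<s<\beta$ and $Q=[0,K)^2$. Let $U$ be the union of the $K\ZZ^2$-translates of finitely many discs $B(z_i,s+a_i)$, with distinct centres $z_i\in Q$ and $a_i\ge-0.85$. Then
\[
|U\cap Q|\le\nu(s)K^2+\sum_i\Big[(s+a_i)^2(\pi-\omega(s))+\Gamma(a_i)\,a_i^2\,e(s)\Big],
\]
where $\Gamma(a)=2$ if $a\le-1/2$ and $\Gamma(a)=4$ otherwise.
\end{lem}

\begin{proof}
Take $\nu=\nu(s)$. By \eqref{eq:gprime},
\[
e_k:=\omega_k-\pi\nu=\int_0^\pi\frac{\nu(1-\nu^2)}{\cot^2(t/k)+\nu^2}\,dt>0,\qquad e_6=e(s).
\]
The ratio of the integrands for $k$ and for $6$ is at least $\tan^2(t/k)/\tan^2(t/6)$ if $k\ge6$, and at least $\sin^2(t/k)/\sin^2(t/6)$ if $k\le6$. These bounds are nonincreasing in $t$, because $x/\sin x$ increases and $x\cot x$ decreases on $(0,\pi)$. Hence
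\[
e_k/e_6\ge3\tan^2(\pi/k)\quad(k\ge6),\qquad e_k/e_6\ge4\sin^2(\pi/k)\quad(k\le6).
\]
It follows that $1-e_k/e_6\le A_k$ and $(k-6)/3\ge B_k$, with the following values:
\[
\begin{array}{c|ccccccc}
k&3&4&5&7&8&9&\ge10\\\hline
A_k&-2&-1&-0.38&0.305&1/2&2/3&1\\
B_k&-1&-2/3&-1/3&1/3&2/3&1&4/3\\
A_kB_k/(B_k-A_k)&2&2&<3&<4&2&2&4
\end{array}
\]
We claim that, for all $k\ge3$ and $a\ge-0.85$,
\begin{equation}\label{eq:sides}
(s+a)^2(\omega_6-\omega_k)-\tfrac13(k-6)s^2e_6\le\Gamma(a)\,a^2e_6 .
\end{equation}
This is clear for $k=6$. For $k\ne6$ we have $A_k<B_k$, and maximizing over $s\in\RR$ gives
\[
A_k(s+a)^2-B_ks^2\le\frac{A_kB_k}{B_k-A_k}\,a^2 .
\]
This proves \eqref{eq:sides} if $a>-1/2$ or $k\le4$. Now let $a\le-1/2$. If $k\ge7$, the left-hand side of the last display is negative, since $0<s+a<s$. If $k=5$, it is at most $s^2/3\le4/9\le2a^2$. The claim follows.

We may assume that the periodic family of discs is nonempty. With $r_i=s+a_i$, consider its power cells
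\[
P_i=\big\{y:\ |y-z_i|^2-r_i^2\le|y-z|^2-r^2\text{ for every disc }B(z,r)\text{ of the family}\big\}.
\]
They satisfy $U\cap P_i=B(z_i,r_i)\cap P_i$. Those with nonempty interior are bounded convex polygons, say with $k_i$ sides, and their translates tile the plane. Summing over these cells, $\sum|P_i|=K^2$, and Euler's formula on the torus gives $\sum(k_i-6)\le0$. We apply Lemma \ref{lem:polygon} and \eqref{eq:sides} to each of them and add the results. The remaining indices contribute nonnegative terms to the asserted bound.
\end{proof}

\subsection{Hexagonal crystallization}

In this subsection $0<p\le2/5$, that is, $q\ge5$. We first define the limit pattern. Let $I_j=\frac6\pi\int_0^{\pi/6}\sec^j\theta\,d\theta$, so that
\[
I_1=\frac{3\log3}\pi,\qquad I_2=\frac{2\sqrt3}\pi,\qquad I_3=\frac{4+3\log3}{2\pi},\qquad I_4=\frac{10}9I_2 .
\]
Consider the affine functions of $\Rb$
\[
\phi_0=\tfrac13I_3\Rb-\tfrac14I_4,\qquad\phi_1=I_2\Rb-\tfrac23I_3,\qquad\phi_2=I_1\Rb-\tfrac12I_2 .
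\]
At $\Rb=1.57$ we have $\phi_0>0$ and $\Rb\phi_1/\phi_0=4.985\ldots<q$. So the quadratic equation
\begin{equation}\label{eq:Rbar}
\Rb\,\phi_1=q\,\phi_0
\end{equation}
has exactly one root $\Rb>1.57$, which we fix from now on. We set
\[
\bar c=\pi\phi_0\Rb^{-q},\qquad\ell_p=(\bar c/c_p)^{1/(q-4)},\qquad R_p=\ell_p\Rb .
\]

\begin{defi}[Honeycomb patterns]
Write the open hexagon $H=\ell_pH_1$ as $\{r<r_H(\theta)\}$ in polar coordinates, and tile the plane by its translates. Let $(W_*,\rho_*)$ be the periodic pair given on $H$ by
\begin{gather*}
W_*=\tfrac12(R_p-r)^2,\\
\rho_*=\Big(\int_H\Big(1-\frac{|y|}{R_p}\Big)dy\Big)\,\delta_0+\Big(\frac1{r(R_p-r)^2}\int_r^{r_H(\theta)}t(R_p-t)\,dt\Big)\,dy,
\end{gather*}
with no mass on the edges. We denote by $\cH_p$ the set of images of $(W_*,\rho_*)$ under rigid motions.
\end{defi}

In this pattern each player runs straight to the nearest city with speed $R_p-r$. A player who starts at distance $r$ arrives with probability $1-r/R_p$. Fubini's theorem gives $\rho_*(H)=|H|$.

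\begin{thm}[Crystallization]\label{thm:hex}
Assume \eqref{H} and $0<p\le2/5$. Let $(u_n,m_n)$ be ground states of \eqref{eq:mfg} for parameters $(\lambda_n,\kappa_n)$ satisfying \eqref{eq:regime}. Let $S_n\subset\TT^2$ be squares shrinking to $x_0$, with $|S_n|/h_n^2\to\infty$. Then, for every open neighbourhood $\mathcal O$ of $\cH_p$ in $C(\RR^2)\times\mathcal M(\RR^2)$, the zooms \eqref{eq:zoom} satisfy
\[
\lim_{n\to\infty}\frac{\big|\{x\in S_n:\ (w_n^x,\rho_n^x)\in\mathcal O\}\big|}{|S_n|}=1 .
\]
\end{thm}

The proof relies on a sharp lower bound for the limit energy, which we state for $c=\bar c$. For $t\le\Rb$ let
\[
T(t,a)=\int_{-\infty}^t(\Rb-s)(s+a)_+^2\,ds=\tfrac1{12}(t+a)_+^3(4\Rb-3t+a).
\]
Since $\pi-\omega(s)=6\,|\{\theta\in(0,\pi/6):\sec\theta>s\}|$ for $s<\beta$, we have
\[
\Phi(a):=\int_{-\infty}^\beta(\Rb-s)(s+a)_+^2(\pi-\omega(s))\,ds=6\int_0^{\pi/6}T(\sec\theta,a)\,d\theta .
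\]
In particular,
\begin{equation}\label{eq:Phi}
\Phi(a)=\pi\big(\phi_0+\phi_1a+\phi_2a^2+\tfrac13\Rb a^3+\tfrac1{12}a^4\big)\qquad\text{for }a\ge-1 .
\end{equation}
For $a>-\Rb$ define
\[
\Lambda(a)=\bar c\,(\Rb+a)^q-
\begin{cases}
\Phi(a)+\Gamma(a)\,a^2\displaystyle\int_1^\beta(\Rb-s)e(s)\,ds&\text{if }a\ge-0.85,\\[2mm]
\pi T(\beta,a)&\text{if }a<-0.85 .
\end{cases}
\]
The following lemma is the only place where the size of $q$ matters in an essential way. It is proved in Appendix \ref{app}.

\begin{lem}\label{lem:onevar}
If $q\ge5$, then $\Lambda(0)=0$ and $\Lambda(a)>0$ for $a\neq0$.
\end{lem}

Given a configuration $R$, set $a_z=R(z)-\Rb$ for each city $z$. For $s<\Rb$, let $N_s(y)$ be the number of discs $B(z,s+a_z)$ that contain $y$. The \emph{defect} of $R$ is the nonnegative measure
\[
\cD_R=\sum_{z\text{ city}}\Lambda(a_z)\,\delta_z+\Big(\int_{-\infty}^1(\Rb-s)(N_s-1)_+\,ds+\int_\beta^{\Rb}(\Rb-s)\mathbf 1_{\{N_s=0\}}\,ds\Big)\,dy .
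\]

\begin{prop}\label{prop:defect}
Let $q\ge5$ and let $R$ be a configuration.
\begin{enumerate}
\item[\rm(i)] If $R$ is $\bar c$-minimizing, then $\cD_R([0,K)^2)\le CK$ for $K\ge1$, where $C$ depends only on $p$ and an upper bound for $R$.
\item[\rm(ii)] If $\cD_R=0$, then all cities have radius $\Rb$, and they are the centres of a tiling by regular hexagons of inradius $1$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Suppose first that $R$ is any $K\ZZ^2$-periodic configuration, and let $Q$ be a period square. The set $U_s=\{N_s\ge1\}$ equals $\{W_R>\frac12(\Rb-s)^2\}$. Therefore
\[
\int_QW_R\,dy=\int_{-\infty}^{\Rb}(\Rb-s)\,|U_s\cap Q|\,ds .
\]
We treat three ranges of levels. For $\beta\le s<\Rb$,
\[
|U_s\cap Q|=K^2-\int_Q\mathbf 1_{\{N_s=0\}}\,dy .
\]
For $s\le1$,
\[
|U_s\cap Q|=\sum_{z\in Q}\pi(s+a_z)_+^2-\int_Q(N_s-1)_+\,dy .
\]
For $1<s<\beta$, we apply Lemma \ref{lem:union} to the finitely many cities of $Q$ with $a_z\ge-0.85$, and we add the full area $\pi(s+a_z)_+^2$ of each other disc. Integrating in $s$, we get
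\begin{equation}\label{eq:periodic}
\bar c\sum_{z\in Q}R(z)^q-\int_QW_R\,dy\ge-\Theta K^2+\cD_R(Q),
\end{equation}
where $\Theta=\int_1^\beta(\Rb-s)\nu(s)\,ds+\frac12(\Rb-\beta)^2$.

For the lattice configuration described in (ii), formula \eqref{eq:hexeq} shows that the integral of $W_R$ over one hexagon is $\Theta|H_1|+\Phi(0)$. As $\Phi(0)=\bar c\Rb^q$, its energy per unit area is exactly $-\Theta$.

Now let $R$ be $\bar c$-minimizing, and let $Q$ be a translate of $[0,K)^2$. Both $W_R(y)$ and the density of $\cD_R$ at $y$ depend only on the cities within a bounded distance $C'$ of $y$. Replacing the cities in $Q$ by those of the lattice therefore gives
\[
\bar c\sum_{z\in Q}R(z)^q-\int_QW_R\,dy\le-\Theta K^2+CK .
\]
Let $Q'$ be the set of points of $Q$ at distance more than $C'$ from $\partial Q$. By \eqref{eq:periodic} for the periodic extension of $R|_Q$, the left-hand side is at least $-\Theta K^2+\cD_R(Q')-CK$. Thus $\cD_R(Q')\le CK$. Since $Q$ is arbitrary, (i) follows.

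(ii) By Lemma \ref{lem:onevar}, all radii equal $\Rb$. The vanishing of the two integrals means that distinct cities are at distance at least $2$, and that every point is within distance $\beta$ of a city. At a vertex of the Voronoi tessellation, at least three cities lie on a circle of radius at most $2/\sqrt3$, with mutual distances at least $2$. So there are exactly three, they form an equilateral triangle of side $2$, and the radius is $\beta$. Hence each Voronoi cell has all its sides at distance $1$ and all its vertices at distance $\beta$ from its city. It is a regular hexagon.
\end{proof}

We next identify the density.

\begin{lem}\label{lem:density}
Let $(W,\rho,\mu)$ be a blow-up limit. Assume that its cities have radius $R_p$ and are the centres of a tiling by regular hexagons of inradius $\ell_p$. Let $(W_*,\rho_*)\in\cH_p$ be the pattern with the same cities. Then $W=W_*$, $\rho\ge\rho_*$, and $(\rho-\rho_*)([0,K)^2)\le C(p,S)K$ for $K\ge1$.
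\end{lem}

\begin{proof}
The equality $W=W_*$ follows from Theorem \ref{thm:limit}(i). Choose coordinates in which $H$ is one of the cells. By Theorem \ref{thm:limit}(ii) and \eqref{eq:Rbar},
\[
\rho(\{0\})=qc_pR_p^{q-2}=\ell_p^2\,\pi\phi_1/\Rb=\rho_*(\{0\}),
\]
where we used $\pi\phi_1=\int_{H_1}(\Rb-|y|)\,dy$.

In $H'=H\setminus\{0\}$, the function $W$ is smooth, $W=\frac12|DW|^2$, and $\mu=0$. So \eqref{eq:local} with $\psi=W$ shows that $|Dw_n-DW|^2\rho_n\to0$ in $L^1_{\rm loc}(H')$. Passing to the limit in \eqref{eq:weak}, we obtain
\begin{equation}\label{eq:transport}
\int\big(\varphi+(R_p-r)\partial_r\varphi\big)\,d\rho=\int\varphi\,dy\qquad\text{for all }\varphi\in C_c^\infty(H').
\end{equation}
Given a nonnegative $f\in C_c^\infty(H')$, the function
\[
\varphi(r,\theta)=(R_p-r)\int_0^r\frac{f(t,\theta)}{(R_p-t)^2}\,dt
\]
is smooth and nonnegative on $\bar H$, vanishes near $0$, and solves $\varphi+(R_p-r)\partial_r\varphi=f$. Let $\chi_j\in C_c^\infty(H)$ be nonnegative, nonincreasing along rays, and increasing to $1$ as $j\to\infty$. Using $\chi_j\varphi$ in \eqref{eq:transport} gives $\int\chi_jf\,d\rho\ge\int\chi_j\varphi\,dy$. In the limit,
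\[
\int f\,d\rho\ge\int_H\varphi\,dy=\int f\,d\rho_* .
\]
Hence $\rho\ge\rho_*$.

Finally, \eqref{eq:weak} and \eqref{eq:bounds} give $\int\varphi\,d\rho\le\int\varphi\,dy+C\int|D\varphi|\,d\rho$ for all $\varphi\in C_c^\infty(\RR^2)$. Taking for $\varphi$ a cut-off of the square, we get $\rho([0,K)^2)\le K^2+CK$. On the other hand $\rho_*([0,K)^2)\ge K^2-CK$, because $\rho_*(H)=|H|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hex}]
Let $\PP_n$ be the law of $(w_n^x,\rho_n^x,\mu_n^x)$ when $x$ is uniformly distributed in $S_n$. By \eqref{eq:bounds}, these laws live on a compact, metrizable, translation invariant subset of $C(\RR^2)\times\mathcal M(\RR^2)^2$. Let $\PP$ be a subsequential limit. By the portmanteau theorem, it suffices to show that $(W,\rho)\in\cH_p$ almost surely under $\PP$.

Translating the zoom by $y$ amounts to replacing $x$ by $x+h_ny$. Since $|S_n|/h_n^2\to\infty$, the measure $\PP$ is translation invariant. Every point of its support is a blow-up limit. By Theorem \ref{thm:limit}, the corresponding configuration $R$ is determined by $\mu$. The quantities below are Borel functions of $(\rho,\mu)$, because the atoms of a Radon measure can be enumerated in a Borel way.

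By Remark \ref{rem:dilation}, the configuration $\hat R=R(\ell_p\,\cdot)/\ell_p$ is $\bar c$-minimizing. For every integer $K\ge1$, translation invariance and Proposition \ref{prop:defect}(i) give
\[
K^2\,\EE\big[\cD_{\hat R}([0,1)^2)\big]=\EE\big[\cD_{\hat R}([0,K)^2)\big]\le CK .
\]
So $\cD_{\hat R}=0$ almost surely. By Proposition \ref{prop:defect}(ii), Lemma \ref{lem:density} applies almost surely. Then $\rho-\rho_*$ is a nonnegative random measure with a translation invariant law, and its mass on $[0,K)^2$ is at most $CK$. By the same argument it vanishes almost surely.
\end{proof}

\begin{rem}
In the original variables, neighbouring cities near $x_0$ are at distance about $2\ell_ph$, which is proportional to $m_0(x_0)^{p/(2-4p)}$. The theorem does not exclude a vanishing fraction of defects, and the orientation of the lattice may vary over distances much larger than $h$.
\end{rem}

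\begin{rem}
The conclusion does not extend to all equilibria, nor to all stable ones in the sense of \cite{BLS}. If $m_0=1$, the constant pair $(-\kappa/\lambda,1)$ solves \eqref{eq:mfg}. It is stable unless $(|k|^2+\lambda)^2=p\kappa|k|^2$ for some $k\in2\pi\ZZ^2$. For this $m_0$ and large $n$, the ground states are nonconstant, and they are not stable because their partial derivatives solve the linearized system.
\end{rem}

\subsection{Hierarchies of cities}

An isolated city of radius $R$ contributes $\int\frac12(R-|y|)_+^2\,dy=\frac\pi{12}R^4$ to $\int W_R$. When $q$ is close to $4$, this gain barely exceeds the cost of the city. Large cities can then afford very little overlap, and smaller cities fill the gaps between them.

\begin{thm}[Hierarchy]\label{thm:hier}
For every integer $N\ge2$ there is $p_N<1/2$ with the following property. Assume \eqref{H}, \eqref{eq:regime} and $p_N<p<1/2$. There is $K_p>0$ such that, for every blow-up limit $(W,\rho,\mu)$ of ground states, every square of side $K_p$ contains cities $z_1,\dots,z_N$ with
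\[
0<\rho(\{z_{j+1}\})\le\tfrac1N\,\rho(\{z_j\}),\qquad1\le j<N .
\]
In particular, no blow-up limit consists of equal cities.
\end{thm}

\begin{proof}
Let $\delta=q-4\in(0,1]$. By Theorem \ref{thm:limit} and Remark \ref{rem:dilation}, after a dilation depending on $p$ we may work with a $\frac\pi{12}$-minimizing configuration $R$. Write $W_z=\frac12(R(z)-|\cdot-z|)_+^2$ and $r_\delta=(1-20^{-4})^{1/\delta}$.

\emph{Step 1: overlaps are small.} Comparing $R$ with the configuration in which a city $z$ is removed, we get $R(z)\le1$ and, for every other city $z'$,
\begin{equation}\label{eq:removal}
\int\min\{W_z,W_{z'}\}\,dy\le\frac\pi{12}R(z)^4\big(1-R(z)^\delta\big).
\end{equation}
We deduce that distinct cities satisfy
\begin{equation}\label{eq:overlap}
R(z)+R(z')-|z-z'|<R(z)/5\qquad\text{if }r_\delta\le R(z)\le R(z').
\end{equation}
Suppose not, and let $y$ be the point of the segment $[z,z']$ at distance $\min\{0.9R(z),|z-z'|\}$ from $z$. Then $R(z)-|y-z|$ and $R(z')-|y-z'|$ are both at least $R(z)/10$. Integrating over $B(y,R(z)/20)$, we see that the left-hand side of \eqref{eq:removal} is at least $\frac\pi220^{-4}R(z)^4$. This contradicts $R(z)\ge r_\delta$.

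\emph{Step 2: large cities leave holes.} Let $r\in[r_\delta,1]$, and consider the discs $B(z,R(z)+r/30)$ with $R(z)\ge r$. We claim that no point lies in three of them. Otherwise, two of the centres are seen from this point under an angle at most $2\pi/3$. Call them $z$ and $z'$, and let $t\le t'$ be the radii of their discs. Then
\[
|z-z'|\le\sqrt{t^2+tt'+t'^2}\le t'+(\sqrt3-1)t .
\]
Hence $R(z)+R(z')-|z-z'|\ge(2-\sqrt3)R(z)-\sqrt3\,r/30>R(z)/5$, which contradicts \eqref{eq:overlap}.

Lebesgue's covering theorem states that if a closed square is covered by finitely many open sets, none of which meets two opposite sides, then some point lies in three of them. Our discs are locally finite and have diameter less than $3$. So every closed square $Q$ of side $3$ contains a point $y$ lying in none of them.

\emph{Step 3: holes contain smaller cities.} Compare $R$ with the configuration obtained by raising $R(y)$ to at least $r'=r/30$. This gives
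\[
\frac\pi{12}r'^q\ge\frac\pi{12}r'^4-\pi r'^2\max_{\bar B(y,r')}W_R .
\]
Since $1-r'^\delta\ge1-30^{-\delta}\ge\frac{29}{30}\delta$, we obtain $\max_{\bar B(y,r')}W_R\ge\frac12\big(r\sqrt\delta/100\big)^2$. By the choice of $y$, cities of radius at least $r$ do not contribute to $W_R$ on $\bar B(y,r')$. Therefore some city within distance $2$ of $Q$ has its radius in $[r\sqrt\delta/100,\,r)$.

\emph{Step 4: conclusion.} Let $r_j=\big(\sqrt\delta/(100N)\big)^{j-1}$ for $1\le j\le N$. As $r_\delta$ is exponentially small in $1/\delta$, we have $r_N\ge r_\delta$ once $\delta$ is small in terms of $N$. Step 3 with $r=r_j$ then provides cities $z_j$ in the square of side $7$ concentric with $Q$, and they satisfy $R(z_{j+1})\le R(z_j)/N$. Theorem \ref{thm:limit}(ii) completes the proof.
\end{proof}

\begin{rem}
We do not expect the exponent $2/5$ to be sharp. The exact range of $p$ for which crystallization holds is left open.
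\end{rem}

\appendix
\section{Proof of Lemma \ref{lem:onevar}}\label{app}

To six decimal places,
\[
I_1=1.049097,\qquad I_2=1.102658,\qquad I_3=1.161169,\qquad I_4=1.225175 .
\]
The ratio $\xi=\phi_1/\phi_0$ is positive and decreasing as a function of $\Rb\ge1.57$. Evaluating it at $1.57$ and at $2$, we find that $\xi<3.18$, and that $\xi<3.06$ if $\Rb\ge2$. By \eqref{eq:Rbar}, $q=\xi\Rb$. Since $(1+t/q)^q$ is nondecreasing in $q\ge5$ for $t>-5$,
\begin{equation}\label{eq:five}
\frac{\bar c(\Rb+a)^q}{\pi\phi_0}=\Big(1+\frac{\xi a}q\Big)^q\ge\Big(1+\frac{\xi a}5\Big)^5\qquad\text{for }a\ge-0.85 .
\end{equation}

\emph{Case 1: $a\ge-0.85$.} The definition of $\bar c$ gives $\Lambda(0)=0$. We bound the convex function $t\mapsto t^5$, $t\ge0$, from below by its tangent at $1+\frac35a$. Then \eqref{eq:five} yields
\[
\tfrac1\pi\,\bar c(\Rb+a)^q\ge\big(1+\tfrac35a\big)^4\Big(\phi_0+\big(\phi_1-\tfrac{12}5\phi_0\big)a\Big).
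\]
We subtract $\Phi(a)/\pi$, given by \eqref{eq:Phi}. The terms of degree $0$ and $1$ in $a$ cancel, and what remains is affine in $\Rb$. Thus
\[
\tfrac1\pi\big(\bar c(\Rb+a)^q-\Phi(a)\big)\ge a^2\Big[\big(\Rb-\tfrac32\big)S_1+\tfrac12S_2\Big],
\]
where $S_1$ and $S_2$ are cubic polynomials in $a$ that do not depend on $\Rb$. With $x=a+0.85\ge0$, and with an error below $10^{-4}$ on each coefficient,
\begin{align*}
S_1&=0.20388+0.37632\,a+0.20026\,a^2+0.02251\,a^3\\
&=0.01486+0.08468\,x+0.14285\,x^2+0.02251\,x^3,\\
S_2&=0.20387+0.43119\,a+0.28732\,a^2+0.05743\,a^3\\
&=0.00968+0.06724\,x+0.14086\,x^2+0.05743\,x^3 .
\end{align*}
So the bracket is at least $(\Rb-1)(0.009+0.06\,x)$. On the other hand,
\[
\int_1^\beta(\Rb-s)e(s)\,ds\le(\Rb-1)\int_1^\beta s\,e(s)\,ds=(\Rb-1)\Big(\frac{5\pi}9-\sqrt3\Big)<0.0043\,\pi(\Rb-1).
\]
Therefore
\[
\Lambda(a)\ge\pi(\Rb-1)\,a^2\big(0.009+0.06\,x-0.0043\,\Gamma(a)\big).
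\]
The last factor is positive, because $\Gamma(a)=2$ for $x\le0.35$ and $\Gamma(a)=4$ otherwise.

\emph{Case 2: $-\Rb<a<-0.85$.} If $a\le-\beta$, then $T(\beta,a)=0$ and $\Lambda(a)>0$. Otherwise, since $3\beta+0.85>4.31$,
\[
\frac{T(\beta,a)}{\phi_0}\le G\,(\beta+a)^3,\qquad G=\frac{4\Rb-4.31}{4I_3\Rb-3I_4}.
\]
The factor $G$ increases with $\Rb$. It satisfies $G<0.862$, and $G<0.658$ if $\Rb\le2$. The quotient $(\beta+a)^3/(\Rb+a)^q$ increases on $(-\beta,-0.85]$, because on this interval
\[
3(\Rb+a)-q(\beta+a)\ge3(\Rb-0.85)-3.18\cdot0.305\,\Rb>0 .
\]
It is therefore enough to prove that $G(\beta-0.85)^3<(1-0.85/\Rb)^q$. We use $(\beta-0.85)^3<0.0283$ and \eqref{eq:five}. If $\Rb\le2$, then
\[
G(\beta-0.85)^3<0.0187<0.0204<(1-0.17\cdot3.18)^5 .
\]
If $\Rb\ge2$, then
\[
G(\beta-0.85)^3<0.0244<0.0254<(1-0.17\cdot3.06)^5 .
\]
This completes the proof. \qed

\end{document}
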